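# On the Approximability of Epistemic Credal Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strong independence, inference in credal networks of bounded treewidth and bounded cardinality has a fully polynomial-time approximation scheme. Mauá, de Campos, Benavoli and Antonucci left open whether the same holds under epistemic irrelevance. We show that it does not, unless P = PSPACE, and we find the scale of imprecision at which approximation becomes hard. Say that a network on $n$ variables has imprecision $\delta$ if the members of each local credal set agree up to a factor $e^\delta$. We prove that, for bounded pathwidth and cardinality, epistemic lower and upper marginal probabilities differ by at most $\delta\,\mathrm{polylog}(n)+1/n$. Conversely, for every $c$ there is a pathwidth bound under which it is PSPACE-hard to tell an upper probability near zero from one near one, with Boolean variables, no evidence and imprecision $(\ln n)^{-c}$. For bounded treewidth the critical scale is $n^{-1/2}$, with the width again depending on how closely it is approached. The positive result extends the coin theorem for constant-width branching programs to Santha–Vazirani sources generated in an arbitrary adaptive order.

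## 1 INTRODUCTION

The parameters of a Bayesian network are rarely known exactly. A *credal network* acknowledges this by replacing each conditional distribution with a convex set of distributions (Cozman, 2000). Inference then asks for tight bounds on a probability of interest.

These bounds depend on how the graph is read. Under *strong independence*, the network stands for a collection of Bayesian networks, and each local distribution is selected once. Under *epistemic irrelevance* (Walley, 1991), the distribution of a variable may vary with all its non-descendants, provided that it stays in the local set. The second reading thus covers small violations of the independence assumptions as well as errors in the numbers.

Epistemic inference takes polynomial time in trees (de Cooman et al., 2010), and De Bock (2017) gave recursive methods for further cases. Mauá et al. (2013, 2014) proved that it is NP-hard in ternary polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in general. Under strong independence, bounded treewidth and cardinality suffice for a fully polynomial-time approximation scheme (Mauá et al., 2012), and Mauá et al. (2013) asked for an epistemic analogue. Their reductions cannot exclude one, because they use networks in which the two concepts give the same answer.

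In this paper we answer the question negatively, and ask how much imprecision is needed for hardness. The answer depends on how strongly a network can amplify local imprecision. Our main result is that, for bounded pathwidth and cardinality, the amplification is only polylogarithmic. Below an inverse polylogarithmic level of imprecision, a single Bayesian network therefore approximates every epistemic inference whose evidence has at least inverse polynomial probability. At inverse polylogarithmic imprecision with a smaller exponent, and for a large enough width, any nontrivial additive approximation is PSPACE-hard. Table 1 collects the results, with the new ones in boldface.

Table 1: Approximating Marginals Within a Constant Below 1/2, for Bounded Cardinality

| MODEL | IMPRECISION | STRONG | EPISTEMIC |
|---|---|---|---|
| Tree | any | P | P |
| Pathwidth $w$ | $(\ln n)^{-C}$, with $C$ large given $w$ and the cardinality | P | **P** |
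| Pathwidth $w$ | $(\ln n)^{-c}$, with $w$ large given $c$ | P | **PSPACE-hard** |
| Treewidth $w$ | $o(n^{-1/2})$ | P | P |
| Treewidth $w$ | $n^{-a}$, with $w$ large given $a<1/2$ | P | **PSPACE-hard** |

Classical sensitivity bounds treat one local distribution at a time (Chan and Darwiche, 2002), and adding them up loses a factor of order $n$. The work closest to our positive result concerns the *coin problem*. Brody and Verbin (2010) and Steinberger (2013) showed that constant-width branching programs amplify the bias of independent coins at most polylogarithmically, and Steinke et al. (2014) proved the corresponding bound on first-level Fourier coefficients. We borrow their idea of lowering the width by fixing non-injective transitions at random.

Their analyses rely on independent inputs. Ours form a source in the sense of Santha and Vazirani (1986): each bias depends on the inputs generated earlier. Moreover, the order of generation is unrelated to the order in which the program reads. To our knowledge, no polylogarithmic bound was known in this setting.

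## 2 CREDAL NETWORKS

Consider an acyclic directed graph whose nodes carry finite-valued variables $X_1,\dots,X_n$. We write $\mathrm{pa}(i)$ for the parents of $i$, and $\mathrm{nd}(i)$ for the other nodes that are not descendants of $i$. The *family* of $i$ is $\{i\}\cup\mathrm{pa}(i)$. Pathwidth and treewidth refer to the moral graph, in which every family is a clique.

A credal network specifies, for each $i$ and $x_{\mathrm{pa}(i)}$, a polytope $Q(X_i|x_{\mathrm{pa}(i)})$ of probability mass functions (pmfs), given by its extreme points. Choosing one pmf from every such set yields a *compatible Bayesian network*. The *strong extension* is the convex hull of the compatible networks. The *epistemic extension* is the larger set of all joint pmfs $p$ such that

$$p(X_i|x_{\mathrm{nd}(i)})\in Q(X_i|x_{\mathrm{pa}(i)})\quad\text{whenever }p(x_{\mathrm{nd}(i)})>0. \tag{1}$$

We write $\underline p$ and $\overline p$ for the minimum and maximum over the epistemic extension. By convexity, (1) implies that in any topological order

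$$p(X_i|x_1,\dots,x_{i-1})\in Q(X_i|x_{\mathrm{pa}(i)}) \tag{2}$$

whenever the conditioning event has positive probability.

The network has *imprecision at most $\delta$* if $q(x_i)\le e^\delta q'(x_i)$ for every $x_i$ and all $q,q'$ in the same local set. Precise nodes, including deterministic ones, satisfy this for every $\delta\ge0$.

**Example 1.** *Take a chain of $m$ Boolean variables, each equal to one with probability in $[1/2-\beta,1/2+\beta]$ whatever the value of its parent. Add a second chain of deterministic nodes that computes their parity. Under strong independence the parity has bias at most $(2\beta)^m/2$. Under epistemic irrelevance it can have bias $\beta$, because the last variable may react to all the others. Bounds for the strong extension thus need not carry over, even at bounded pathwidth.*

A *branching program of width $W$* has states $[W]=\{1,\dots,W\}$ and reads its inputs once, in a fixed order. Its transitions may depend on the position. It accepts according to its final state.

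## 3 STABILITY AND COMPLEXITY RESULTS

We begin with tools for imprecise processes that run concurrently. We then treat branching programs, networks of bounded pathwidth, and networks of bounded treewidth.

### 3.1 INTERLEAVED PROCESSES

We use a version of the imprecise probability trees of de Cooman and Hermans (2008). A *process* is a finite rooted tree. Each internal node has finitely many *actions*, and each action is a positive pmf on its own set of children. Each leaf carries an *output*. A *strategy* picks an action at every internal node.

For a function or event $f$ on the leaves, $\overline P_h(f)$ and $\underline P_h(f)$ are its largest and smallest expectations over the strategies started at node $h$. We omit $h$ at the root. Both quantities are computed by backward recursion, so randomized strategies give the same bounds.

In the *interleaving* $T_1\|\cdots\|T_m$, an action consists of choosing an unfinished component and one of its current actions. Only that component advances. Interleaving is associative and commutative, and the subtree at any node is an interleaving of subtrees of the components. We denote the output of $T_j$ by $Y_j$.

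An event $A$ is *$(\varepsilon,\eta)$-tight at $h$* if

$$\overline P_h(A)\le e^\varepsilon\underline P_h(A)+\eta .$$

When no node is named, we mean the root. A process is *$\varepsilon$-tight* if every output value is $(\varepsilon,0)$-tight at **every** node.

**Lemma 1.** *(a) If $f_j\ge0$ is a function on the leaves of $T_j$, then $\overline P(\prod_jf_j)=\prod_j\overline P(f_j)$ in the interleaving, and likewise for $\underline P$.*

*(b) An intersection of $r$ events that are $(\varepsilon,\eta)$-tight and concern disjoint groups of components is $(r\varepsilon,r\eta)$-tight.*

*(c) A disjoint union of $r$ events that are $(\varepsilon,\eta)$-tight is $(\varepsilon,r\eta)$-tight.*

*Proof.* Part (a) follows by backward induction. An action changes one factor only, and the other factors are non-negative constants. Whichever component is chosen, optimizing its action thus gives the stated product.

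For (b), use (a) and the following fact: if $0\le x_j\le1$, $y_j\ge0$ and $x_j\le y_j+\eta$, then $\prod x_j\le\prod y_j+r\eta$. To see this, replace each $x_j$ in turn by $\min(x_j,y_j)$. Part (c) holds because $\overline P$ is subadditive and $\underline P$ is superadditive. □

By (c), an $\varepsilon$-tight process remains so when a function is applied to its output. When outputs lie in a monoid, we write $Y_I$ for their ordered product over an interval $I$, and $Y$ for $Y_1\cdots Y_m$. The next lemma removes a small number of exceptional outputs from such a product.

**Lemma 2.** *Let $T_1,\dots,T_m$ be $\varepsilon$-tight, with outputs in a monoid of $N$ elements. Let $\Lambda\ge1$, and divide the indices into at most $\Lambda$ intervals, called pieces. Declare some outputs of each $T_j$ exceptional, so that the numbers $x_j=\overline P(Y_j\text{ is exceptional})$ have sum at most $\Lambda$. Let $\varepsilon'\ge\varepsilon$. Suppose that the event*

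$$E_{I,g'}=\{\text{no output in }I\text{ is exceptional, and }Y_I=g'\}$$

*is $(\varepsilon',e^{-10N\Lambda})$-tight for every interval $I$ inside a piece and every $g'$. Then $\{Y=g\}$ is $(9\Lambda\varepsilon',e^{-\Lambda})$-tight. If the monoid has a zero and $g\neq0$, the assumption is needed only for $g'\ne0$.*

*Proof.* Let $J$ be the set of indices with exceptional outputs. Lemma 1(a) gives $\overline P(2^{|J|})=\prod(1+x_j)\le e^\Lambda$. Hence $\overline P(|J|>4\Lambda)\le e^{\Lambda}2^{-4\Lambda}\le e^{-\Lambda}/2$.

Partition $\{Y=g,\ |J|\le4\Lambda\}$ into cells by specifying $J$, the outputs $u_j$ for $j\in J$, and the product on each of the at most $5\Lambda$ intervals into which $J$ cuts the pieces. If $g\ne0$, all these products are nonzero. By Lemma 1, each cell $B$ satisfies

$$\overline P(B)\le e^{9\Lambda\varepsilon'}\underline P(B)+5\Lambda e^{-10N\Lambda}\prod_{j\in J}\overline P(Y_j=u_j).$$

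The last product, summed over $J$ and the $u_j$, is at most $\prod(1+Nx_j)\le e^{N\Lambda}$. There are at most $N^{5\Lambda}$ choices of interval products. The additive terms therefore total at most $5\Lambda N^{5\Lambda}e^{-9N\Lambda}\le e^{-\Lambda}/2$. Summing over the cells proves the claim. □

A tight process may disclose its output gradually, with its strategy reacting to other components throughout. We can nevertheless treat it as if, with substantial probability, its output had been drawn and announced in advance. The construction is a Doob transform.

**Lemma 3.** *Let $T$ be $\varepsilon$-tight, and put $\sigma(u)=\underline P(u)/2$ for each output $u$. There is a $2\varepsilon$-tight process $T^*$, in which every set of outputs has at most twice its upper probability in $T$, with the following property. Let $\hat T$ be the constant process $u$ with probability $\sigma(u)$, and $T^*$ with the remaining probability. Then, for every process $T'$ and every event $A$ determined by the output of $T$ and the leaf of $T'$,*

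$$\overline P_{T\|T'}(A)\le\mathbb E\,\overline P_{\hat T\|T'}(A),\qquad \underline P_{T\|T'}(A)\ge\mathbb E\,\underline P_{\hat T\|T'}(A).$$

*Proof.* Define $\sigma_h(u)$ from the root down, starting with $\sigma(u)$. If $h'$ is a child of $h$ under the action $q$, put

$$\sigma_{h'}(u)=\sigma_h(u)\,\frac{\underline P_{h'}(u)}{\sum_{h''}q(h'')\underline P_{h''}(u)},$$

or zero if $\sigma_h(u)=0$. The denominator is at least $\underline P_h(u)$, so $\sigma_h(u)\le\underline P_h(u)/2$ at every node by induction. Under every action, $\sigma_h(u)$ is a martingale. So is $z_h=1-\sum_u\sigma_h(u)$, which lies in $[1/2,1]$.

Obtain $T^*$ by replacing each action $q$ at $h$ with $q^*(h')=q(h')z_{h'}/z_h$. At a leaf, $\sigma_h(u)$ vanishes unless the output is $u$. Consequently, a strategy from $h$ with output pmf $p$ in $T$ has output pmf $(p-\sigma_h)/z_h$ in $T^*$. This is at most $2p$. Tightness follows from

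$$\overline P_h(u)-\sigma_h(u)\le(2e^\varepsilon-1)\big(\underline P_h(u)-\sigma_h(u)\big)$$

and $2e^\varepsilon-1\le e^{2\varepsilon}$.

Now fix a strategy in $T\|T'$. Let $l$ be the leaf reached in $T$, and let $A_u$ be the section of $A$ at output $u$. Then

$$P(A)=\sum_u\mathbb E[\sigma_l(u)1_{A_u}]+\mathbb E[z_l1_A].$$

The function $\sigma_l(u)$ has expectation $\sigma(u)$ under every strategy. By Lemma 1(a), the term for $u$ lies between $\sigma(u)\underline P_{T'}(A_u)$ and $\sigma(u)\overline P_{T'}(A_u)$. The last term is $1-\sum_u\sigma(u)$ times the probability of $A$ under the same strategy in $T^*\|T'$. □

### 3.2 BRANCHING PROGRAMS

We first treat invertible transitions, together with a zero that stands for failure. The idea is to wait. While much randomness remains, the product is nearly uniform. Once little remains, the product splits into a few products over smaller groups.

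**Lemma 4.** *For every finite group $G$ there is a constant $c$ with the following property. Let $L\ge2$ and $\varepsilon\le L^{-c}$, and let $T_1,\dots,T_m$ be $\varepsilon$-tight with outputs in $G\cup\{0\}$. Then $\{Y=g\}$ is $(\varepsilon L^c,e^{-L})$-tight for every $g\in G$.*

*Proof.* We use induction on $N=|G|$. Implicit constants depend only on $G$. Since $L\ge2$, they can be absorbed into powers of $L$.

*Step 1: avoiding zero.* We show that $Z=\{Y\ne0\}$ is $(10\varepsilon L,e^{-L})$-tight whenever $\varepsilon\le1$. This also settles the case $N=1$. Put $a_j=\underline P(Y_j=0)$ and $b_j=\overline P(Y_j=0)$, so that

$$\overline P(Z)=\prod(1-a_j),\qquad\underline P(Z)=\prod(1-b_j).$$

If $\sum a_j\ge L$, then $\overline P(Z)\le e^{-L}$. Otherwise at most $6L$ indices have $a_j\ge1/6$, and for them tightness gives $1-a_j\le e^\varepsilon(1-b_j)$. For the other indices, $b_j\le e^\varepsilon a_j<1/2$, and so

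$$\frac{1-a_j}{1-b_j}\le1+2(e^\varepsilon-1)a_j\le e^{4\varepsilon a_j}.$$

Multiplying proves the claim.

*Step 2: measuring the remaining randomness.* Let $N>1$, and fix a reference strategy in each component. At a node $h$ of the interleaving, let $\mu_j$ be the pmf of $Y_j$ under the reference strategy from the current node of $T_j$, conditioned on $Y_j\ne0$. If that event has probability zero, let $\mu_j$ be the point mass at the identity.

Call an interval *mixing* if the convolution of its $\mu_j$ gives every element of $G$ probability at least $\kappa=(4N^2)^{-N}$. Let $r(h)$ be the largest number of disjoint mixing intervals. One step changes only one $\mu_j$, so it lowers $r$ by at most one. At the leaves, $r=0$. Put $\theta=e^{-3L}$ and $R=\lceil3L/\kappa\rceil$.

*Step 3: nodes with $r(h)\le R$.* We show that $\{Y=g\}$ is $(\varepsilon_1,\theta)$-tight at such a node, with $\varepsilon_1=\varepsilon L^{O(1)}$.

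Let $g_j$ be a most likely element under $\mu_j$, and replace $Y_j$ by $(g_1\cdots g_{j-1})Y_j(g_1\cdots g_j)^{-1}$. This only translates each interval product on the left and right. We may therefore assume $\mu_j(1)\ge1/N$ for all $j$.

We cut the indices into pieces from left to right, in rounds. A round starts with $A=\{1\}$. After $i$ pieces of the round, we maintain that $|A|\ge i+1$, and that the convolution over these pieces is at least $(4N^2)^{-i}$ on $A$. If $A=G$, the round is a mixing interval and we start a new one.

Otherwise $H=\{y:Ay=A\}$ is a proper subgroup. Put $d_j=\mu_j(G\setminus H)$. The next piece is the shortest following interval with $\sum d_j\ge1/2$. If there is none, all remaining indices form the last piece. In either case $\sum d_j\le3/2$ on the piece.

Suppose that the sum reaches $1/2$, and draw the outputs in the piece independently from the $\mu_j$. All but the last lie in $H$ with probability at least $1/2$, and the last does with probability at least $1/N$. Thus all lie in $H$ with probability at least $1/(2N)$. Exactly one lies outside $H$ with probability at least $(\sum d_j)\prod(1-d_j)\ge1/(4N)$, and in that case so does the product. Some $y\notin H$ is therefore the product with probability at least $1/(4N^2)$. The invariant now holds for the strictly larger set $A\cup Ay$.

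There are at most $R+1$ rounds, and hence at most $N(R+1)$ pieces. In each piece, declare the outputs in $G\setminus H$ exceptional. By tightness their upper probability in $T_j$ is at most $e\,d_j$. The first two hypotheses of Lemma 2 thus hold with $\Lambda=5N(R+1)$, and $3L\le\Lambda=O(L)$.

For $g'\ne0$, the event $E_{I,g'}$ either is empty or specifies a product in $H\cup\{0\}$, once exceptional outputs are relabelled as zero. The induction hypothesis for $H$, with parameter $10(N+1)\Lambda$, supplies the last hypothesis of Lemma 2. It is applicable when $c$ is large enough. This proves the claim.

*Step 4: waiting.* If $r\le R$ at the root, we are done. Otherwise every path has a first node $h$ with $r(h)=R$. Let $P_h$ result from running the reference strategies from $h$, one component after another, so that the outputs are independent. The convolution over a mixing interval is a mixture that gives weight at least $\kappa$ to the uniform pmf. Therefore

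$$|P_h(Y=g)-P_h(Z)/N|\le(1-\kappa)^R\le\theta .$$

Together with Step 3, this gives

$$\overline P_h(Y=g)\le e^{\varepsilon_1}\big(\overline P_h(Z)/N+2\theta\big),\qquad \underline P_h(Z)/N\le e^{\varepsilon_1}\underline P_h(Y=g)+2\theta .$$

The first inequality involves only upper probabilities and the second only lower ones, so both pass to the root by backward recursion. Step 1, with $3L$ in place of $L$, gives $\overline P(Z)\le e^{30\varepsilon L}\underline P(Z)+\theta$. Choose $c$ so that $2\varepsilon_1+30\varepsilon L\le\varepsilon L^c$, which is at most one. Chaining the three inequalities yields

$$\overline P(Y=g)\le e^{\varepsilon L^c}\underline P(Y=g)+5e\,\theta ,$$

and $5e\,\theta\le e^{-L}$. □

We now allow arbitrary transitions. Maps are composed from left to right, and a map is *singular* if it is not injective.

**Theorem 1.** *For every $W$ there is a constant $c$ with the following property. Let $L\ge2$, $m\le e^L$ and $\varepsilon\le L^{-c}$. Let $T_1,\dots,T_m$ be $\varepsilon$-tight processes whose outputs are maps $[W]\to[W]$. Then every event determined by $Y=Y_1\cdots Y_m$ is $(\varepsilon L^c,e^{-L})$-tight in their interleaving.*

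*Proof.* We use induction on $W$, the case $W=1$ being trivial. Let $N=W^W$. Implicit constants depend only on $W$.

By Lemma 1 the event is $(m\varepsilon,0)$-tight. If $\varepsilon<e^{-3L}$, its bounds thus differ by at most $e^{m\varepsilon}-1\le e^{-L}$. We may therefore assume $e^{-3L}\le\varepsilon\le L^{-c}$. Taking $c$ large then makes $L$ as large as we need. It also ensures the smallness conditions in the applications of Lemma 4 and of the induction hypothesis below.

*Step 1: creating bottlenecks.* Apply Lemma 3 to each component in turn. The components are replaced independently, and the resulting processes are $2\varepsilon$-tight. Call $j$ a *cut* if $T_j$ becomes a constant singular map. This has probability $s_j/2$, where $s_j=\sum_{u\text{ singular}}\underline P(Y_j=u)$.

An interval with $\sum s_j>8L$ contains no cut with probability at most $e^{-4L}$. Hence, except with probability $m^2e^{-4L}\le e^{-2L}$, every such interval contains a cut. Fix a replacement with this property.

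The $r$ cuts separate the other indices into *segments* $I_0,\dots,I_r$, some possibly empty. At a node $h$ of the interleaving of a segment, let $x_j(h)$ be the upper probability that $Y_j$ is singular. At the root, $x_j\le2e^\varepsilon s_j\le6s_j$, so $\sum x_j\le48L$ on each segment.

*Step 2: segments are tight at most nodes.* Call a node of a segment *good* if $\sum x_j(h)\le80L$. At a good node, apply Lemma 2 with one piece, with $\Lambda=80L$, and with the singular maps exceptional. The events $E_{I,g'}$ are empty or covered by Lemma 4 for the symmetric group, after singular outputs are relabelled as zero. Thus every value of the segment's product is $(\varepsilon_1,e^{-80L})$-tight at every good node, where $\varepsilon\le\varepsilon_1=\varepsilon L^{O(1)}$.

The product $\prod(1+x_j(h))$ over a segment is a supermartingale under every strategy. It starts at no more than $e^{48L}$, and it exceeds $2^{80L}$ at any node that is not good. Such a node is therefore reached with probability at most $e^{48L}2^{-80L}\le e^{-7L}$.

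*Step 3: lowering the width.* If $r=0$, the tightness required in Step 4 follows from Step 2 and Lemma 1(c). Suppose that $r\ge1$. Factor the map at the $i$th cut as $a_ib_i$, with $a_i:[W]\to[W-1]$ and $b_i:[W-1]\to[W]$. Then

$$Y=Y_{I_0}\,a_1\,(Z_1\cdots Z_{r-1})\,b_r\,Y_{I_r},\qquad Z_i=b_iY_{I_i}a_{i+1}. \tag{3}$$

Regard each inner segment as one process with output $Z_i:[W-1]\to[W-1]$. We modify it in two ways.

First, from the first node that is not good onwards, keep only one action at each node. At those nodes the upper and lower probabilities coincide. At earlier nodes the set of strategies has only shrunk. Each value of $Z_i$ is now $(\varepsilon_1,Ne^{-80L})$-tight at every node.

Second, append a chance step that, with probability $\lambda=e^{-4L}$, replaces $Z_i$ by a uniformly random map on $[W-1]$. This multiplies both bounds by $1-\lambda$ and adds the same amount, at least $\lambda/N$, to each. Since $Ne^{-80L}\le\varepsilon_1\lambda/N$, the modified process is $\varepsilon_1$-tight.

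The induction hypothesis, with parameter $3L$, shows that each value of $Z_1\cdots Z_{r-1}$ is $(\varepsilon L^{O(1)},e^{-3L})$-tight. Step 2 gives the same for $Y_{I_0}$ and $Y_{I_r}$. By (3) and Lemma 1, our event is $(\varepsilon L^{O(1)},3N^3e^{-3L})$-tight in the modified system.

*Step 4: undoing the changes.* Choose $c$ so that the exponent just obtained is at most $\varepsilon L^c\le1$. Any strategy in the unmodified system can be imitated in the modified one until some inner segment reaches a node that is not good, with the appended steps played last. The probability of the event changes by at most $m(e^{-7L}+\lambda)\le2e^{-3L}$. For the fixed replacement, the event is therefore $(\varepsilon L^c,O(e^{-3L}))$-tight.

Finally, average over the replacements using Lemma 3. Those excluded in Step 1 add at most $e^{-2L}$. The total additive term is at most $e^{-L}$. □

**Corollary 1.** *For every $W$ there is a constant $c$ with the following property. Let $n\ge8$ bits be generated one at a time, in an order that may depend on the outcomes so far. Suppose that each bit equals one with conditional probability in $[1/2-\beta,1/2+\beta]$. Then the acceptance probability of any width-$W$ branching program differs from its value on uniform bits by at most $\beta(\ln n)^c+1/n$.*

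*Proof.* For $\beta\le1/4$, each bit is a one-step $5\beta$-tight process whose output is the corresponding transition map. Apply Theorem 1 with $L=\ln n$, and increase the constant. If $\beta$ is too large for the theorem to apply, the claimed bound exceeds one. □

### 3.3 BOUNDED PATHWIDTH

A path decomposition need not follow the arcs of the network. The freedom of order in Theorem 1 lets us generate the variables topologically while reading them along the decomposition.

**Theorem 2.** *For all $v$ and $w$ there is a constant $c$ with the following property. Let $L\ge\max(2,\ln n)$. Consider a credal network on $n$ variables with at most $v$ values each, of pathwidth at most $w$ and imprecision at most $\delta\le L^{-c}$. Under epistemic irrelevance, every assignment $\tilde x_O$ to a subset of the variables satisfies*

$$\overline p(\tilde x_O)\le e^{\delta L^c}\,\underline p(\tilde x_O)+e^{-L}.$$

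*Proof.* For each node $i$, define a one-step process $T_i$. An action selects an extreme point of $Q(X_i|x_{\mathrm{pa}(i)})$ for every parent configuration. The output is a table $U_i$ that maps parent configurations to values of $X_i$, with entries drawn independently from the selected pmfs. There are at most $v^w$ entries, so $T_i$ is $v^w\delta$-tight.

The equations $x_i=U_i(x_{\mathrm{pa}(i)})$ have a unique solution. Let $A$ be the event that it agrees with $\tilde x_O$. By (2), every $p$ in the epistemic extension is the distribution of this solution under a randomized strategy that plays the components in topological order. Hence $\underline P(A)\le p(\tilde x_O)\le\overline P(A)$.

Assign each node to a bag of the path decomposition that contains its family, and renumber the nodes in the order of these bags. Let $S_t$ be the set of variables that occur both among the first $t$ families and among the remaining ones. It is contained in a bag, so $|S_t|\le w+1$.

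Consider the assignments to the first $t$ families that, for each $i\le t$, satisfy the $i$th equation and agree with $\tilde x_i$ if $i\in O$. Define the state at time $t$ as the set of their restrictions to $S_t$. This state is a function of the previous state and $U_t$, and it has at most $W=2^{v^{w+1}}$ values. The event $A$ occurs exactly when the last state is nonempty. Thus $A$ is determined by a product of maps on $[W]$, and Theorem 1 applies. We absorb the factor $v^w$ into $L^c$. □

For $n\ge8$, taking $L=\ln n$ gives $\overline p-\underline p\le2\delta(\ln n)^c+1/n$. This needs no condition on $\delta$, since it is trivial when $\delta>L^{-c}$. The multiplicative form of the theorem also allows conditioning.

**Corollary 2.** *For all $v$ and $w$ there is a constant $C$ with the following property. In a network of cardinality at most $v$ and pathwidth at most $w$, let $p_0$ be any compatible Bayesian network. Let $\rho=p_0(\tilde x_O)>0$, $0<\alpha<1$ and $L=\ln(16n/(\alpha\rho))$. If the imprecision is at most $\alpha L^{-C}$, then $\underline p(\tilde x_O)>0$, and the strong and epistemic bounds on $p(x_q|\tilde x_O)$ all lie within $\alpha$ of $p_0(x_q|\tilde x_O)$.*

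*Proof.* Take $C=c+4$, so that $\delta L^c\le\alpha/16$ and $e^{-L}\le\alpha\rho/16$. By Theorem 2, every $p$ in the epistemic extension differs from $p_0$ by at most $\alpha\rho/4$ on both $\tilde x_O$ and $(x_q,\tilde x_O)$. Hence $p(\tilde x_O)>0$, and the two ratios differ by at most $\alpha/2$. The strong extension is a subset of the epistemic one. □

We turn to hardness. A *game* is a sequence of Boolean *moves*, together with a circuit that computes a Boolean *outcome* from them. Each move has an interval. A player who sees all earlier moves chooses from this interval the probability that the move equals one. We speak of a *chance move* if the interval is a point, and of a *free move* if it is $[0,1]$. The *value* of the game is the largest achievable probability of outcome one.

The network of a game has a node for each move and a deterministic node for each gate. Each move has the preceding move as its only parent, and has its interval as local set for both values of that parent.

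**Lemma 5.** *The epistemic upper probability of outcome one in this network is the value of the game.*

*Proof.* For the gates, (1) says that they compute their functions almost surely. The non-descendants of a move are the earlier moves, and some gates that are functions of those moves. For a move, (1) therefore says exactly that its probability given the earlier moves lies in its interval. □

A game has *width $s$* if its moves can be listed in a *reading order* with two properties. The outcome is computed by a width-$s$ branching program in that order, and each gap in the list separates at most $s$ pairs of consecutively played moves.

Such a game has a network whose pathwidth is bounded in terms of $s$. Indeed, place after each move the gates that hold the next state of the program in binary. Only boundedly many arcs span any position. The node at that position and the endpoints of those arcs form a bag that contains its family.

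The next gadget amplifies a small bias. Such polylogarithmic amplification goes back to Ajtai and Ben-Or (1984), and races between rare events were used by Freivalds (1981). From now on $z$ is a large integer and $b=\lceil\log_2z\rceil$.

**Lemma 6.** *For each fixed $d$, one can construct in time $\mathrm{poly}(z)$ a branching program for a monotone function $F_d$, of width depending only on $d$, with the following property. On independent inputs with common log-odds $\lambda$, its acceptance probability is within $2^{-z}$ of the probability whose log-odds are $b^d\lambda$.*

*Proof.* The function $F_1$ reads $z2^b$ blocks of $b$ bits. It accepts if some block is constant and the first constant block consists of ones. This is monotone and needs constant width. With probability at least $1-e^{-z}$ there is a constant block. Given this, the odds of acceptance are the input odds raised to the power $b$.

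Obtain $F_{d+1}$ by applying $F_1$ to disjoint consecutive copies of $F_d$. Each level multiplies the width by a constant, and the length and error by $\mathrm{poly}(z)$. □

We use the following theorem of Condon et al. (1997). For every language in PSPACE there are constants $k$ and $\tau>0$ such that an input of length $z$ can be mapped in polynomial time to:

- a *debate* $y_1,\dots,y_M$, in which each bit is either chosen by a prover who sees the earlier bits or is a fair coin;
- tests $\phi_1,\dots,\phi_R$, where $\phi_r$ reads $k$ positions $i_1(r),\dots,i_k(r)$ of the debate.

On yes-instances, the prover can make all tests pass with probability one. On no-instances, for every prover, a test chosen uniformly after the debate fails with probability at least $\tau$. This is their equality $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$, with the queries made non-adaptive.

A program of constant width cannot remember the addresses that a test needs. We let the player point to them, and check one random bit of the addresses. Even the index of that bit is too long to remember, so the player points to it too. A quadratic scoring rule, as in rational proofs (Azar and Micali, 2012), penalizes a false index.

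**Lemma 7.** *For every language in PSPACE, an input of length $z$ can be mapped in polynomial time to a number $\gamma=\Omega(b^{-3})$ and a game of constant width with only chance and free moves. Its value is $1/2+\gamma$ on yes-instances and at most $1/2-\gamma$ on no-instances.*

*Proof.* Encode a tuple of $k$ positions as a string of $\ell=k\lceil\log_2M\rceil=O(b)$ bits. Let $I_r$ encode the positions of test $r$. Put $\gamma=\tau/(8\ell^3)$.

The moves are placed in columns. First come the *debate blocks* $j=1,\dots,M$, and then the *test blocks* $r=1,\dots,R$. Each block has columns numbered $1,\dots,\ell$. The following rows of moves are played one after another, each from left to right. A row *selects* the place of its first one. A chance row selects uniformly among $K$ places by using the probabilities $1/K,1/(K-1),\dots,1$.

1. The debate is played, with $y_j$ in the first column of debate block $j$.
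2. A chance row, in the first columns of the test blocks, selects a uniform test $r$.
3. Then $k$ free rows, in the first columns of the debate blocks, select $j_1,\dots,j_k$. Let $J$ encode this tuple.
4. A chance row selects a uniform column separately in each test block. Let $t$ be the one in block $r$.
5. A free row selects a column $t'$ of some debate block $j'$.
6. Two chance rows put, in every column numbered $u$, two bits of mean $u/\ell$. Let $A,A'$ be those in column $t'$ of debate block $j'$, and let $B,B'$ be those in column $t$ of test block $r$.
7. Three final chance moves $C_d$, for $d\in\{-1,0,1\}$, have means $1/2+\gamma-d/4$.

The outcome is zero unless all of the following checks pass:

- every free row in items 3 and 5 makes a selection;
- $\phi_r(y_{j_1},\dots,y_{j_k})$ holds;
- $j'$ is the entry of $(j_1,\dots,j_k)$ whose encoding contains bit $t'$ of $J$;
- $J[t']=I_r[t]$.

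If they pass, the outcome is $C_d$ with $d=(A-B)(A'-B')$.

Read the moves column by column, with the three final moves last. The program stores the $k$ selected debate bits, which rows have made their selections, and which did so in the current block. At the column selected in item 5 it can perform the third check. If that passes, $J[t']$ is determined by the current position, and the program stores it. Likewise, $\phi_r$ and $I_r[t]$ are determined by the position at which they are needed. Constantly many stored bits thus suffice. There are constantly many rows, so the game has constant width.

Condition on items 1–5. If the checks pass, the outcome has mean

$$\frac12+\gamma-\frac{(t-t')^2}{4\ell^2}.$$

This never exceeds $1/2+\gamma$. On a yes-instance the player attains that value by winning the debate and pointing truthfully.

On a no-instance, the chosen test fails on its true positions with probability at least $\tau$. In that case either a check fails or $J\ne I_r$. If $J\neq I_r$, then $J[t]\ne I_r[t]$ with probability at least $1/\ell$, because $t$ is drawn after $J$. When that happens, either a check fails or $t'\ne t$, and the mean drops by at least $1/(4\ell^2)$. The value is therefore at most $1/2+\gamma-\tau/(4\ell^3)=1/2-\gamma$. □

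**Theorem 3.** *For every $c>0$ there is a $w$ for which the following problem is PSPACE-hard. Given a credal network on $n$ Boolean variables, with rational parameters, pathwidth at most $w$ and imprecision at most $(\ln n)^{-c}$, distinguish $\overline p(X_q=1)\ge1-1/n$ from $\overline p(X_q=1)\le1/n$ under epistemic irrelevance.*

*Proof.* We may take $c$ to be an integer. Apply Lemma 7 to a fixed PSPACE-complete language. Call a quantity *negligible* if it is $z^{-\omega(1)}$.

Place copies of the game side by side, play them one after another, and apply $F_6$ to their outcomes. Linking the copies adds at most two separated pairs at each gap, so the width stays constant. On a yes-instance, independent optimal play gives outcomes with log-odds $\Omega(b^{-3})$. By Lemma 6, the value is negligibly close to one.

On a no-instance, each outcome equals one with probability at most $1/2-\gamma$, given the earlier copies. The outcomes can thus be coupled below independent bits of that mean. Since $F_6$ is monotone, the value is negligible. Call this game $\Gamma$.

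It remains to lower the imprecision. Put $\lambda=b^{-c-1}$. Replace each free move of $\Gamma$ by a run of moves, consecutive in both orders, each with interval

$$\left[\frac1{2+\lambda},\ \frac{1+\lambda}{2+\lambda}\right]. \tag{4}$$

The program uses the value of $F_{c+4}$ on the run in place of the original move. The width is bounded in terms of $c$.

Every strategy in the new game induces a randomized strategy in $\Gamma$, so the value does not increase. Conversely, by choosing one endpoint of (4) throughout a run, the player obtains log-odds $\pm\ln(1+\lambda)$. By Lemma 6, this produces any desired bit with negligible error. There are polynomially many runs, so the value decreases only negligibly.

The network has $n=\mathrm{poly}(z)$ nodes. Its imprecision is at most $\lambda$, which is below $(\ln n)^{-c}$ for large $z$. Lemma 5 completes the proof. □

Complementing the query gives the same result for lower probabilities. In particular, unless P = PSPACE, the approximation scheme of Mauá et al. (2012) has no epistemic analogue, even without evidence.

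### 3.4 BOUNDED TREEWIDTH AND BEYOND

Tree-shaped circuits amplify far more strongly than branching programs (Valiant, 1984), and this moves the threshold. Part (a) below is a standard information-theoretic estimate, included to show that the exponent in part (b) is optimal.

**Theorem 4.** *(a) In any credal network on $n$ variables with imprecision at most $\delta$, every pmf in the epistemic extension is within total variation distance $\delta\sqrt n/2$ of every compatible Bayesian network.*

*(b) For every $0<a<1/2$ there is a $w$ such that the distinction in Theorem 3 is PSPACE-hard for Boolean networks of treewidth at most $w$ and imprecision at most $n^{-a}$.*

*Proof.* (a) For $q,q'$ in one local set, $D=\ln(q/q')$ lies in $[-\delta,\delta]$ on their common support. Hoeffding's lemma gives $1=\mathbb E_qe^{-D}\le\exp(-\mathbb E_qD+\delta^2/2)$. The relative entropy of $q$ from $q'$ is thus at most $\delta^2/2$. By (2) and the chain rule, that of the joint pmfs is at most $n\delta^2/2$. Pinsker's inequality gives the claim.

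(b) For odd $K\ge3$, let the majority of $K$ independent bits of mean $1/2+x$ have mean $1/2+\varphi(x)$. Since $\varphi'(0)=\Theta(\sqrt K)$, we can fix $K$ and a rational $B$ with $K^a<B<\varphi'(0)$. Then $\varphi(x)\ge Bx$ on some interval $[0,x_0]$. Moreover, $\varphi$ is increasing, $\varphi(x)>x$ on $(0,1/2)$, and its iterates converge to $1/2$ at an eventually quadratic rate.

Put $h=Cb$ and $\lambda=B^{-h}$, for an integer constant $C$. Replace each free move of $\Gamma$ by a run of $K^{h+b}$ moves with interval (4), feeding a complete $K$-ary tree of majority gates. Either endpoint of (4) has bias at least $\lambda/6$. After $h$ levels the bias is at least $\min(x_0,1/6)$, and after $b$ more levels the error is negligible. As in Theorem 3, the value changes only negligibly.

We have $n\le z^{O(1)}K^h$, where the exponent of $z$ does not depend on $C$. Since $B>K^a$, a large enough $C$ gives $\lambda\le n^{-a}$.

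Finally, give each majority gate a bag that contains the gate, its inputs, and the first and last moves below each input. These bags form a tree decomposition of the gadget, of width $O(K)$. The gadget meets the rest of the network only in its output and its first and last moves. Substitute these three nodes for the original move in the decomposition for $\Gamma$, and attach the top bag of the gadget to a bag that contains them. The treewidth remains bounded. □

## 4 CONCLUSION

Bounded treewidth and cardinality make strong inference approximable, but they leave epistemic inference PSPACE-hard to approximate. The imprecision needed for hardness depends on the kind of width that is bounded. For treewidth it approaches the scale $n^{-1/2}$, below which no network can amplify imprecision to a constant in its marginals. For pathwidth it is inverse polylogarithmic. Below that level, with bounded cardinality and evidence of at least inverse polynomial probability, the strong, epistemic and precise answers nearly agree.

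Several questions remain. For a given pathwidth, the exponent in Theorem 2 is far larger than the one reached by Theorem 3, and we have not determined the correct one. Our hard networks are multiply connected, so the construction does not address approximation in polytrees. Finally, Theorem 2 measures imprecision by ratios, and does not cover local sets whose members have different supports.
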